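\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
{\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
}

\DeclareMathOperator{\Expec}{\mathsf{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\newcommand{\msP}{\mathsf{P}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\impl}{~\Rightarrow~}
\newcommand{\eqval}{~\Leftrightarrow~}

\begin{document}

\title[Estimators in Monotone Latent Structure Models]
{Convergence of Estimators in Monotone Latent Structure Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that pairwise orthogonality is necessary and sufficient for
consistent estimation in every latent structure model with continuous
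monotone items and a closed convex latent space in $\mbR^d$. The design
and the response functions are otherwise arbitrary, and no value of the
latent vector is exceptional. For response functions that are step
functions with a bounded number of jumps, we show that pairwise
comparisons also determine the minimax risk of every finite design, in
every norm, up to a factor of the optimal order $d$.
\end{abstract}

\maketitle

\section{Introduction}

A latent structure model explains the answers $X_1,X_2,\dots$ of an
individual by an unobserved vector $g\in\mbR^d$, given which the answers
are independent. The first thing one wants to know is whether a long
questionnaire determines $g$, and with it the distribution of $g$ in the
population. It is clearly necessary that the distributions $\msP_g$ of
the answers be pairwise orthogonal, and by the theorem of
\citet{Kakutani} this can be checked from an explicit formula. The
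difficulty is to pass from pairs of distributions to a continuum of them.

\citet{KYA} studied this passage in linear latent structure (LLS)
analysis, where response probabilities are linear in $g$. Their theorem
states that pairwise orthogonality allows one to recover almost every $g$
with respect to a given mixing distribution. They asked whether one can
recover every $g$, and whether this can be done constructively. They also
suggested that only compactness and continuity of the family matter. That
is not so (section \ref{subsec:Monotonicity}), which leaves the question
of what makes pairs sufficient.

In this article we show that {\em monotonicity} does. Let each item
respond monotonically to its own linear combination of the latent
coordinates. This covers LLS analysis, the compensatory logistic and
normal ogive models of item response theory with or without guessing
\citep{Reckase}, and generalized linear models with arbitrary monotone
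links. Theorem \ref{th:main} says that, when such items are continuous, a
continuous function of $g$ can be estimated consistently exactly when
points at which it takes different values have orthogonal distributions.
The items may be arbitrarily steep or flat, and information may
accumulate arbitrarily slowly. Under these conditions maximum likelihood
can be inconsistent, even for logistic items.

Theorem \ref{th:finite} is the finite-sample counterpart for step
response functions. These occur in the latent distance model
\citep{LH} and in estimation from noisy one-bit measurements. One
explicit estimator attains the two-point lower bound within a factor of
order $d$, for every design and every seminorm. The factor does not
depend on the number $n$ of items, and its order cannot be improved. We
have not obtained such a bound for general continuous response functions.

The closest earlier results are the following. In linear regression the
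pairwise condition is sufficient by \citet{LRW}. In nonlinear regression
\citet{Wu} proved it necessary, and sufficient under further growth and
smoothness assumptions. The results for generalized linear models of
\citet{FK} and \citet{CHY} need smooth links and restrictions on the
design. Two-point bounds are known to be attainable when the hypotheses
are convex in a suitable parametrization of the distributions
\citep{DL,GJN}. This includes LLS analysis, but a nonlinear link destroys
that convexity. For monotone links and arbitrary designs, \citet{BC}
bound the total squared Hellinger loss by a multiple of $d\log n$, which
gives consistency when information grows faster than $\log n$.
\citet{CLMQZ} remove the logarithm for mixtures of known densities. For
monotone items the Hellinger loss cannot be kept bounded by any estimator
(section \ref{subsec:Convexity}), so our theorems need different
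arguments. For the general theory of orthogonal families we refer to
\citet{MPW} and \citet{LPP}.

The first theorem rests on an elimination procedure. Each round either
finishes or confines $g$ to a flat of smaller dimension, and the
zero--one law allows the next round to use the same data again. The
second theorem rests on a correlation inequality, which shows that the
expected density of a tempered posterior decreases along every ray from
the true point.

Sections \ref{sec:Preliminaries} and \ref{sec:Problem} fix notation and
describe the models and estimators. The theorems are stated and proved in
section \ref{sec:Main}, using lemmas that are collected in section
\ref{sec:Lemmas}. The last section discusses the hypotheses and the
questions of \citet{KYA}.

\section{Preliminaries}
\label{sec:Preliminaries}

\subsection{Hellinger distance}
\label{subsec:Hellinger}

For probability densities $p,q$ let
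$h(p,q)=\int(\sqrt p-\sqrt q)^2$. Then $\sqrt h$ is a metric, and
$\int\sqrt{pq}=1-h/2$. Let $\msP'$, $\msP''$ be product measures whose
$j$th factors are at distance $h_j$. Their Hellinger integral is
\[
H=\prod_j(1-h_j/2)\ \ge\ 1-\tfrac12\sum_jh_j .
\]
We use two classical facts. First, $\msP'\perp\msP''$ if and only if
$H=0$ \citep{Kakutani}. Second,
$\int\min(d\msP',d\msP'')\ge H^2/2$ \citep{LeCam}.

\subsection{Monotone families}
\label{subsec:Families}

Let $f(x,t)$, $t\in\mbR$, be probability densities with respect to a
$\sigma$-finite measure on a Borel subset of $\mbR$, jointly Borel in
$(x,t)$. We assume that this subset is countable or that $f>0$. The
family is called {\em monotone} if it has monotone likelihood ratio:
\[
f(x,s)f(y,t)\ge f(x,t)f(y,s)\qquad\text{for } x<y,\ s<t .
\]
It is well known that the expectation $\Expec_t\phi$ of a nonnegative
nondecreasing function $\phi$ is then nondecreasing in $t$. We write
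$h(s,t)$ for $h(f(\cdot,s),f(\cdot,t))$.

For $s<t$ let
\[
\Lambda^{s,t}(x)=\sup\{f(y,t)/f(y,s)\mid y\le x,\ f(y,s)+f(y,t)>0\},
\]
with $\sup\varnothing=0$. This function takes values in $[0,\infty]$, is
nondecreasing in $x$, is Borel in $(x,s,t)$, and equals the likelihood
ratio wherever that is defined. Put
\begin{equation}
\label{eq:W}
W^{s,t}=\exp\Big(\frac18\cdot
\frac{\sqrt{\Lambda^{s,t}}-1}{\sqrt{\Lambda^{s,t}}+1}\Big)
\ \in\ [e^{-1/8},e^{1/8}],
\end{equation}
where the fraction is $1$ if $\Lambda^{s,t}=\infty$. The fraction is the
bounded substitute for the log-likelihood ratio used by \citet{BB}.

\subsection{Flats and random closed sets}
\label{subsec:RandomSets}

We write $\aff S$ and $\conv S$ for the affine and convex hulls of
$S\subseteq\mbR^d$, and $\ri$ for relative interior. A {\em flat} is a
nonempty affine subspace $L$. It is identified with the orthogonal
projection $\pi_L$ onto it, a point of the finite-dimensional space of
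affine maps.

A mapping $S$ from a measurable space to the closed subsets of $\mbR^d$
is {\em measurable} if $\{S\cap C=\varnothing\}$ is measurable for every
compact $C$. On the measurable set $\{S\ne\varnothing\}$ there are then
measurable points $y_1,y_2,\dots$ that form a dense subset of $S$
\citep[theorems 14.3 and 14.5]{RW}. Keep those $y_i$ that are not in the
affine hull of their predecessors. The points kept span $\aff S$, and
their barycenter lies in $\ri\conv S$. Thus $\aff S$ is measurable, and a
point of $\ri\conv S$ can be chosen measurably.

\section{The problem}
\label{sec:Problem}

Let $Q\subseteq\mbR^d$ be nonempty, closed and convex. For $g\in Q$ let
$\msP_g$ be a distribution under which the items $X_1,X_2,\dots$ are
independent. The items are the coordinates of a product space $\mcA$. Let
$\mcF^n=\sigma(X_1,\dots,X_n)$ and $\mcF^\infty=\sigma(X_1,X_2,\dots)$,
and let $\mcX$ be the tail $\sigma$-algebra.

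A real random variable $Y$ is called a {\em monotone score} if its
density under $\msP_g$ is $f(\cdot,a\cdot g)$ for some vector $a\in\mbR^d$
and some monotone family $f$. For a variable with values $0$ and $1$ this
means that $\msP_g(Y=1)=F(a\cdot g)$ with $F$ nondecreasing. The model is
called {\em monotone} if each item is of one of two kinds:
\begin{itemize}
\item an {\em ordered} item is itself a monotone score;
\item a {\em nominal} item takes finitely many values, and the indicator
of each value is a monotone score.
\end{itemize}
Let $C_j$ index the scores of item $j$: one score in the first case, and
one for each value in the second. The score $Y_c$ has its own vector
$a_c$ and its own family $f_c$, with the associated $h_c$ and $W_c$. The
model is {\em continuous} if the distribution of each item depends
continuously on $g$ in total variation.

The items of LLS analysis are nominal. Binary items with a monotone
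response function are ordered. So are observations from a one-parameter
exponential family with a monotone link, and observations
$F_j(a_j\cdot g)+\varepsilon_j$ with monotone $F_j$ and a positive
log-concave error density.

Let $h_j(g',g'')$ be the distance $h$ between the distributions of $X_j$
under $\msP_{g'}$ and $\msP_{g''}$, and put
\[
H_n^+(g',g'')=\sum_{j\le n}h_j(g',g''),\qquad
H^+(g',g'')=\sum_{j=1}^\infty h_j(g',g'').
\]

We wish to estimate $\psi(g)$, where $\psi:Q\to\mbR^p$ is continuous. The
main case is $\psi(g)=g$, and other choices cover partially identifiable
models. A mixing distribution $\mu$ on $Q$ defines a joint distribution
$\nu(dg,dx)=\mu(dg)\msP_g(dx)$ of the latent vector $G$ and the answers.
Following \citet{KYA}, let
\[
e_n=\Expec(\psi(G)\mid\mcF^n),\qquad
e_\infty=\Expec(\psi(G)\mid\mcF^\infty),
\]
and let $\hat\mu_n$ be the distribution of $e_n$.

For a finite questionnaire the question becomes quantitative. Given a
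seminorm on $\mbR^d$, put
\[
R_n=\inf_T\sup_{g\in Q}\Expec_g\|T-g\|,\qquad
\omega_n=\sup\{\|g'-g''\| : g',g''\in Q,\ H_n^+(g',g'')\le\tfrac12\},
\]
where $T$ runs over $\mcF^n$-measurable estimators. The minimax risk
$R_n$ involves the whole family, while the modulus $\omega_n$ involves
only pairs.

We compare them for step items. An ordered item {\em has at most $m$
jumps} if $\mbR$ splits into at most $m+1$ intervals on each of which
$f_j(\cdot,t)$ does not depend on $t$. Let $S_{jk}$ be the set of $g$ for
which $a_j\cdot g$ lies in an interval to the right of the $k$th jump.
Both $S_{jk}$ and its complement are convex. Let $h_{jk}=h_j(s,t)$ and
$W_{jk}=W_j^{s,t}$, where $s<t$ lie in the two intervals adjacent to this
jump. If there are fewer than $m$ jumps, put $S_{jk}=\varnothing$,
$h_{jk}=0$ and $W_{jk}=1$ for the remaining $k\le m$.

The estimator is as follows. Let $Q$ be compact with nonempty interior.
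Draw $K_1,\dots,K_n$ uniformly from $\{1,\dots,m\}$, independently of
each other and of the data. Then draw $\hat g$ from the density
\begin{equation}
\label{eq:posterior}
\Pi(y)=\frac1Z\prod_{j\le n:\ y\in S_{jK_j}}W_{jK_j}(X_j),\qquad y\in Q,
\end{equation}
with respect to Lebesgue measure, where $Z$ is the normalizing constant.
This is a tempered posterior in the spirit of \citet{WH}, in which each
item testifies about only one of its jumps. Expectations involving
$\hat g$ or $\Pi$ include the auxiliary randomness.

\section{Main theorems}
\label{sec:Main}

The conditions of the first theorem are of three kinds. Conditions
(\ref{c:mu}) and (\ref{c:post}) concern a population with a given mixing
distribution. Conditions (\ref{c:strong})--(\ref{c:tail}) concern an
arbitrary individual and involve no mixing distribution. Conditions
(\ref{c:orth}) and (\ref{c:series}) involve only two points at a time.

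\begin{theorem}
\label{th:main}
For a continuous monotone model and a continuous $\psi:Q\to\mbR^p$, the
following are equivalent.
\begin{enumerate}
\item\label{c:mu}
For every compactly supported $\mu$, $\hat\mu_n$ converges weakly to the
distribution of $\psi(G)$.
\item\label{c:post}
For every compactly supported $\mu$, $e_\infty=\psi(G)$ $\nu$-a.s.
\item\label{c:strong}
There are $\mcF^n$-measurable $T_n$ such that $T_n\to\psi(g)$
$\msP_g$-a.s.\ for every $g\in Q$, and $\Expec_g|T_n-\psi(g)|\to0$
uniformly on compact subsets of $Q$.
\item\label{c:weak}
There are $\mcF^n$-measurable $T_n$ such that $T_n\to\psi(g)$ in
$\msP_g$-probability for every $g\in Q$.
\item\label{c:tail}
There is an $\mcX$-measurable $\varphi$ such that
$\msP_g(\varphi=\psi(g))=1$ for every $g\in Q$.
\item\label{c:orth}
For all $g',g''\in Q$:
$\psi(g')\ne\psi(g'')\impl\msP_{g'}\perp\msP_{g''}$.
\item\label{c:series}
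For all $g',g''\in Q$: $\psi(g')\ne\psi(g'')\impl H^+(g',g'')=\infty$.
\end{enumerate}
Condition (\ref{c:series}) implies (\ref{c:mu}), (\ref{c:post}) and
(\ref{c:tail}) in every monotone model, continuous or not.
\end{theorem}

\begin{proof}
(\ref{c:series})$\impl$(\ref{c:tail}).
This is the essential step. Lemma \ref{lm:aggregate} gives an
$\mcX$-measurable $\gamma:\mcA\to Q$ such that, for every $g$ and
$\msP_g$-almost every $x$, the point $g$ lies in the closure of
$\{u\in Q\mid H^+(u,\gamma(x))<\infty\}$. By (\ref{c:series}), $\psi$
equals $\psi(\gamma(x))$ on this set, and hence on its closure. Take
$\varphi=\psi\circ\gamma$.

\medskip
(\ref{c:tail})$\impl$(\ref{c:post}).
By Fubini's theorem, $\psi(G)=\varphi$ $\nu$-a.s.

\medskip
(\ref{c:post})$\eqval$(\ref{c:mu}).
By martingale convergence, $\hat\mu_n$ tends to the distribution of
$e_\infty$. Hence (\ref{c:post}) implies (\ref{c:mu}). Conversely, if
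$e_\infty$ and $\psi(G)$ have the same distribution, then
$\Expec|\psi(G)-e_\infty|^2=\Expec|\psi(G)|^2-\Expec|e_\infty|^2=0$.

\medskip
(\ref{c:post})$\impl$(\ref{c:strong}).
This is a standard minimax argument; compare \citet{MPW} and
\citet[theorem 3.2]{LPP}. Fix a nonempty compact $K\subseteq Q$ and
$\varepsilon>0$. Consider bounded estimators $T$ that depend on finitely
many items. The risk $r_T(g)=\Expec_g|T-\psi(g)|$ is continuous in $g$
and convex in $T$. Therefore the set of functions in $C(K)$ that dominate
some $r_T$ is convex.

Suppose that this set misses the open convex set
$\{r\mid\max r<\varepsilon\}$. A separating functional is bounded above
on the latter set, so it is positive. After normalization it is a
probability measure $\mu$ on $K$ with $\int r_T\,d\mu\ge\varepsilon$ for
all $T$. For $T=e_n$ and large $n$ this contradicts (\ref{c:post}).

Consequently, for each $i$ there is an estimator $T^{(i)}$ with risk less
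than $2^{-i}$ on $Q\cap\{|g|\le i\}$. Let it depend on the first $n_i$
items, where $n_1<n_2<\dots$, and put $T_n=T^{(i)}$ for
$n_i\le n<n_{i+1}$. The risks of the $T^{(i)}$ are summable at every $g$,
which gives almost sure convergence.

\medskip
(\ref{c:strong})$\impl$(\ref{c:weak})$\impl$(\ref{c:orth}).
The first implication is trivial. For the second, take a subsequence of
$T_n$ that converges almost surely under both $\msP_{g'}$ and
$\msP_{g''}$.

\medskip
(\ref{c:orth})$\impl$(\ref{c:series}).
Suppose that $H^+(g',g'')<\infty$. For $u,v$ in the segment $[g',g'']$ we
have $h_j(u,v)\le h_j(g',g'')$. For ordered items this is lemma
\ref{lm:score}(a). For nominal items it holds term by term, because each
response probability is monotone along the segment. By dominated
convergence, $H^+$ is continuous on $[g',g'']^2$. Hence sufficiently
close points of the segment have $H^+<2$, and their distributions are not
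orthogonal. By (\ref{c:orth}), $\psi$ is locally constant on the segment,
so $\psi(g')=\psi(g'')$.
\end{proof}

Take $\psi(g)=g$. The measure $\hat\mu_n$ is defined in terms of $\mu$,
but the estimator in (\ref{c:strong}) is not. Apply it to $N$ independent
individuals. The empirical distribution of the $N$ estimates converges
weakly in probability to $\mu$ as $n,N\to\infty$, at any relative speed.
Indeed, $\Expec|\phi(T_n)-\phi(G)|\to0$ for every bounded continuous
$\phi$, and the law of large numbers applies to $\phi(G)$.

\begin{theorem}
\label{th:finite}
Let $Q\subset\mbR^d$ be compact and convex with nonempty interior, and
let $X_1,\dots,X_n$ be ordered items with at most $m\ge1$ jumps each.
Then, for every $g\in Q$,
\begin{equation}
\label{eq:moment}
\Expec_g\exp\Big(\frac{1}{100m^2}\,
H_n^+\Big(\frac{g+\hat g}2,\hat g\Big)\Big)\le2^d .
\end{equation}
For every seminorm and every $t\ge0$,
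\begin{equation}
\label{eq:tail}
\msP_g\big(\|\hat g-g\|>400\,m^3(d+t)\,\omega_n\big)\le e^{-t},
\end{equation}
and
\begin{equation}
\label{eq:minimax}
\tfrac18\,\omega_n\le R_n\le280\,m^3d\,\omega_n .
\end{equation}
For each $d$ there are a model with $m=1$ and a norm for which
$R_n\ge d\,\omega_n/16>0$.
\end{theorem}

\begin{proof}
Write $u(y)=(g+y)/2$ and $D(y)=H_n^+(u(y),y)$. Lemma \ref{lm:ray} gives
\[
e^{D(y)/(100m^2)}\,\Expec_g\Pi(y)\le\Expec_g\Pi(u(y)).
\]
The map $u$ sends $Q$ into itself and has Jacobian $2^{-d}$. Integration
over $y\in Q$ therefore gives (\ref{eq:moment}). This use of a homothety
is familiar from \citet{BK}.

By lemma \ref{lm:modulus},
\[
\|\hat g-g\|=2\|\hat g-u(\hat g)\|\le(4mD(\hat g)+2)\,\omega_n .
\]
By (\ref{eq:moment}) and Markov's inequality,
$D(\hat g)\le100m^2(d\ln2+t)$ with probability at least $1-e^{-t}$. This
gives (\ref{eq:tail}). By Jensen's inequality,
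$\Expec_gD(\hat g)\le100m^2d\ln2$, so that
$\Expec_g\|\hat g-g\|\le280m^3d\,\omega_n$. Averaging $\hat g$ over the
auxiliary randomness does not increase the risk. This proves the upper
bound in (\ref{eq:minimax}).

The lower bound is Le Cam's. If $H_n^+(g',g'')\le1/2$, the Hellinger
integral of the first $n$ items is at least $3/4$. Hence, for every $T$,
\begin{equation}
\label{eq:twopoint}
\tfrac12\big(\Expec_{g'}\|T-g'\|+\Expec_{g''}\|T-g''\|\big)
\ge\tfrac9{64}\|g'-g''\|\ge\tfrac18\|g'-g''\| .
\end{equation}

For the last assertion take $Q=[0,1]^d$ with the $\ell^1$ norm. For all
$i,k\in\{1,\dots,d\}$ take a binary item with one jump, of size
$h=1/(2d)$, at the half-space $\{g_i\ge k/d\}$. At least
$d|g_i'-g_i''|-1$ of the items for coordinate $i$ separate $g'$ from
$g''$. Thus $H_n^+(g',g'')\ge(\|g'-g''\|_1-1)/2$, and
$0<\omega_n\le2$. Adjacent vertices of the cube have $H_n^+=1/2$. Apply
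(\ref{eq:twopoint}) to the seminorm $|g_i|$ and the edges in direction
$i$, average over these edges, and sum over $i$. This gives
$R_n\ge d/8$.
\end{proof}

Theorem \ref{th:finite} also gives a rate for the estimator of the mixing
distribution. For $\psi(g)=g$ and any estimator $T$, Jensen's inequality
gives $\Expec\|e_n-T\|\le\Expec\|G-T\|$. Hence
$\Expec\|e_n-G\|\le2R_n$, and the Kantorovich distance between
$\hat\mu_n$ and $\mu$ is at most $560m^3d\,\omega_n$ for every $\mu$.

\section{Auxiliary lemmas}
\label{sec:Lemmas}

\subsection{A single monotone score}

\begin{lemma}
\label{lm:score}
Let $f$ be a monotone family, $s'\le s<t\le t'$, and $W=W^{s,t}$. Then
\begin{itemize}
\item[(a)] $h(s,t)\le h(s',t')$;
\item[(b)] $\Expec_{s'}W\le1-h(s,t)/64$ and
$\Expec_{t'}W^{-1}\le1-h(s,t)/64$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda^{s,t}$ and $h=h(s,t)$.

(a) Since $\Lambda$ is nondecreasing,
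$\Expec_{s'}\Lambda^{1/2}\le\Expec_s\Lambda^{1/2}=1-h/2$, and likewise
$\Expec_{t'}\Lambda^{-1/2}\le1-h/2$. In particular $0<\Lambda<\infty$
almost everywhere on the set where $f(\cdot,s')f(\cdot,t')>0$. By the
Cauchy--Schwarz inequality,
\[
\int\sqrt{f(\cdot,s')f(\cdot,t')}\le
\big(\Expec_{s'}\Lambda^{1/2}\,\Expec_{t'}\Lambda^{-1/2}\big)^{1/2}
\le1-h/2 .
\]

(b) Let $p=\sqrt{f(\cdot,s)}$, $q=\sqrt{f(\cdot,t)}$ and $\tau=8\ln W$.
Then $\tau=(q-p)/(q+p)$ wherever $p+q>0$. Multiply the identity
$4p^2=(p+q)^2+(p-q)^2+2(p^2-q^2)$ by $\tau$ and integrate:
\[
4\Expec_s\tau=\int(q^2-p^2)+\int\tau(p-q)^2-2h\le-h .
\]
Also $\Expec_s\tau^2\le h$. As $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\Expec_{s'}W\le\Expec_sW\le1-\frac h{32}+\frac h{64}=1-\frac h{64}.
\]
The second inequality is symmetric to the first.
\end{proof}

\subsection{Testing one ball against another}

Let $B,B'\subset\mbR^d$ be nonempty bounded sets. For each score $c$ put
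\[
s_c=\sup_{g\in B}a_c\cdot g,\qquad t_c=\inf_{g\in B'}a_c\cdot g ,
\]
and call $c$ {\em active} if $s_c<t_c$. Define
\[
\Delta(B,B')=\sum_{c\text{ active}}h_c(s_c,t_c),\qquad
U_j=\prod_{c\in C_j\text{ active}}W_c^{s_c,t_c}(Y_c),
\]
and
\[
E(B,B')=\Big\{\sum_{j\le n}\ln U_j\to+\infty\text{ as }n\to\infty\Big\}.
\]
Every term of the last sum is finite, so $E(B,B')\in\mcX$.

\begin{lemma}
\label{lm:test}
Let $\Delta(B,B')=\infty$. Then $E(B,B')$ has $\msP_g$-probability $0$
for every $g\in Q\cap B$, and $1$ for every $g\in Q\cap B'$.
\end{lemma}

\begin{proof}
Write $W_c$ for $W_c^{s_c,t_c}(Y_c)$. We first check that
\begin{equation}
\label{eq:product}
\Expec_gU_j^{\pm1}\le\prod_{c\in C_j\text{ active}}\Expec_gW_c^{\pm1}.
\end{equation}
For an ordered item there is nothing to prove. For a nominal item write
$W_c^{\pm1}=\alpha_c(1+\kappa_cY_c)$ with $\alpha_c>0$. The numbers
$\kappa_c$ are all nonnegative for the exponent $+1$, and all in $(-1,0]$
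for the exponent $-1$. The $Y_c$ are indicators of disjoint events, with
probabilities $\beta_c$. Therefore
\[
\Expec_g\prod_c(1+\kappa_cY_c)=1+\sum_c\kappa_c\beta_c
\le\prod_c(1+\kappa_c\beta_c),
\]
which gives (\ref{eq:product}).

Let $\delta_j$ be the contribution of item $j$ to $\Delta(B,B')$, and let
$g\in Q\cap B$. By (\ref{eq:product}) and lemma \ref{lm:score}(b),
$\Expec_gU_j\le e^{-\delta_j/64}$. Hence
$\prod_{j\le n}U_je^{\delta_j/64}$ is a nonnegative supermartingale, and
it is almost surely bounded. Since $\sum\delta_j=\infty$, we get
$\sum_{j\le n}\ln U_j\to-\infty$. For $g\in Q\cap B'$ apply the same
argument to $U_j^{-1}$.
\end{proof}

Two points with $H^+=\infty$ need not have neighborhoods with
$\Delta=\infty$. The next lemma shows that some pair among the points
surrounding them does.

\begin{lemma}
\label{lm:surround}
Let $S\subseteq Q$ be nonempty, $L=\aff S$, and $u,v\in\ri\conv S$. There
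are points $y_1,\dots,y_N\in S$ and $\varepsilon>0$ such that
\[
H^+(u,v)\le\sum_{i,k\le N}\Delta(B_i,B_k)
\]
whenever $y_i\in B_i\subseteq L$ and every $B_i$ has diameter at most
$\varepsilon$.
\end{lemma}

\begin{proof}
Each of $u,v$ has a neighborhood in $L$ that is a simplex contained in
$\conv S$. Each vertex of these simplices is a convex combination of
finitely many points of $S$. So there are $y_1,\dots,y_N\in S$ whose
convex hull contains the closed balls in $L$ of some radius
$\varepsilon>0$ about $u$ and $v$.

Fix a score $c$ with $a_c\cdot u\ne a_c\cdot v$, and let $s<t$ be these
two numbers. Let $b$ be the length of the projection of $a_c$ onto the
direction space of $L$. Let $y_i$ minimize and $y_k$ maximize
$a_c\cdot y$ among the chosen points. Then
\[
a_c\cdot y_i\le s-\varepsilon b,\qquad a_c\cdot y_k\ge t+\varepsilon b .
\]
It follows that $a_c\cdot g\le s$ on $B_i$ and $a_c\cdot g\ge t$ on
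$B_k$. Thus $c$ is active for $(B_i,B_k)$, and by lemma
\ref{lm:score}(a) it contributes at least $h_c(s,t)$ to
$\Delta(B_i,B_k)$.

It remains to note that
$h_j(u,v)\le\sum_{c\in C_j}h_c(a_c\cdot u,a_c\cdot v)$. For an ordered
item this is an equality. For a nominal item, each term of the sum
defining $h_j$ is one of the two terms of the corresponding $h_c$.
\end{proof}

\subsection{Orthogonality in aggregate}

\begin{lemma}
\label{lm:aggregate}
In every monotone model there is an $\mcX$-measurable $\gamma:\mcA\to Q$
with the following property. For every $g\in Q$ and $\msP_g$-almost every
$x$, the point $g$ lies in the closure of
$\{u\in Q\mid H^+(u,\gamma(x))<\infty\}$.
\end{lemma}

\begin{proof}
{\em One round of elimination.}
Enumerate the pairs $(q_\alpha,r_\alpha)$ consisting of a rational point
of $\mbR^d$ and a positive rational number. For a flat $L$ let
\[
B_\alpha^L=\{y\in L: |y-\pi_Lq_\alpha|<r_\alpha\}.
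\]
These balls form a base of the topology of $L$. Given $x\in\mcA$,
consider every ordered pair $(B,B')$ of them with $\Delta(B,B')=\infty$.
Reject $B$ if $x\in E(B,B')$, and reject $B'$ otherwise. Let $S(L,x)$ be
the closed set obtained from $Q\cap L$ by removing all rejected balls. It
has three properties.

\smallskip
(i) {\em For fixed $L$ and $g\in Q\cap L$, one has $g\in S(L,x)$ for
$\msP_g$-almost every $x$.} This follows from lemma \ref{lm:test}, as
there are only countably many pairs.

\smallskip
(ii) {\em If $\aff S(L,x)=L$, then $H^+(u,v)<\infty$ for all
$u,v\in\ri\conv S(L,x)$.} Otherwise apply lemma \ref{lm:surround} to
$S(L,x)$, taking the $B_i$ from our base. Some pair has
$\Delta(B_i,B_k)=\infty$, so one of these two balls was rejected. But
each of them contains a point of $S(L,x)$.

\smallskip
(iii) {\em If $x\mapsto L(x)$ is $\mcX$-measurable, then so is
$x\mapsto S(L(x),x)$.} For a pair of balls with given indices, the
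numbers $s_c,t_c$ are continuous functions of $\pi_L$. Hence $\Delta$ is
Borel in $\pi_L$, and $U_j$ is Borel in $(\pi_L,X_j)$. Finitely many
terms do not affect the event $E$. So the event that the ball with index
$\alpha$ is rejected belongs to $\sigma(X_n,X_{n+1},\dots)$ for every
$n$, that is, to $\mcX$.

Now let $C$ be compact. The set $S(L,x)$ misses $C$ exactly when finitely
many rejected balls cover $C\cap Q\cap L$. For a fixed finite set of
indices $\alpha$, the covering fails when some $y\in C\cap Q$ satisfies
$\pi_Ly=y$ and $|y-\pi_Lq_\alpha|\ge r_\alpha$ for all these indices. By
compactness this is a closed condition on $\pi_L$. This proves (iii).

\medskip
{\em Iteration.}
Put $L_0=\mbR^d$ and
\[
S_i(x)=S(L_i(x),x),\qquad L_{i+1}(x)=\aff S_i(x),
\]
with $L_{i+1}(x)=L_i(x)$ if $S_i(x)$ is empty. By (iii) and section
\ref{subsec:RandomSets}, all $L_i$ and $S_i$ are $\mcX$-measurable. The
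flats decrease, and once two consecutive flats agree the sequence is
constant. The dimension can drop at most $d$ times, so $L_{d+1}=L_d$. Let
$\gamma(x)$ be an $\mcX$-measurable point of $\ri\conv S_d(x)$, or a
fixed point of $Q$ if $S_d(x)$ is empty.

Fix $g\in Q$. We claim that $g\in S_i$ almost surely for every $i$.
Suppose that $g\in L_i$ almost surely, as is the case for $i=0$. The flat
$L_i$ depends on the data, but it is $\mcX$-measurable. By Kolmogorov's
zero--one law it is $\msP_g$-a.s.\ equal to a nonrandom flat, to which
(i) applies. Hence $g\in S_i\subseteq L_{i+1}$ almost surely, and the
claim follows by induction.

Thus, almost surely, $S_d$ contains $g$ and spans $L_d$. By (ii),
$H^+(u,\gamma)<\infty$ for every $u\in\ri\conv S_d$, and $g$ is in the
closure of this set.
\end{proof}

\subsection{The expected posterior along a ray}

In this subsection the assumptions are those of theorem \ref{th:finite}.

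\begin{lemma}
\label{lm:ray}
Let $g,y\in Q$ and $u\in[g,y]$. Then
\[
\Expec_g\Pi(y)\le
\exp\Big(-\frac{H_n^+(u,y)}{100m^2}\Big)\,\Expec_g\Pi(u).
\]
\end{lemma}

\begin{proof}
Of the set $S_{jk}$ and its complement, let $A_{jk}$ be the one that does
not contain $g$. Put $\xi_{jk}=W_{jk}(X_j)$ if $g\notin S_{jk}$, and
$\xi_{jk}=1/W_{jk}(X_j)$ otherwise. By (\ref{eq:W}) and lemma
\ref{lm:score}(b),
\begin{equation}
\label{eq:xi}
e^{-1/8}\le\xi_{jk}\le e^{1/8},\qquad
\Expec_g\xi_{jk}\le1-h_{jk}/64 .
\end{equation}
Let $V_{jk}(z)=\xi_{jk}$ for $z\in A_{jk}$ and $V_{jk}(z)=1$ otherwise,
and write $V_j=V_{jK_j}$. Dividing each factor in (\ref{eq:posterior}) by
its value at $g$, we get
\[
\Pi(z)=\frac1{\tilde Z}\prod_jV_j(z),\qquad
\tilde Z=\int_Q\prod_jV_j(z)\,dz .
\]

We replace $y$ by $u$ in the numerator, one item at a time. Put
\[
M_j=\Expec_g\Big[\frac1{\tilde Z}
\prod_{i\le j}V_i(u)\prod_{i>j}V_i(y)\Big],
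\]
so that $M_0=\Expec_g\Pi(y)$ and $M_n=\Expec_g\Pi(u)$. It suffices to
prove
\begin{equation}
\label{eq:step}
M_{j-1}\le\Big(1-\frac{h_j(u,y)}{100m^2}\Big)M_j .
\end{equation}

Condition on $(X_i,K_i)$ for all $i\ne j$. Let
$Z'=\int_Q\prod_{i\ne j}V_i(z)\,dz$, and let $\theta_k\in[0,1]$ be the
fraction of this integral that comes from $A_{jk}$. On $\{K_j=k\}$ we
have $\tilde Z=Z'(1-\theta_k+\theta_k\xi_{jk})$. Hence the conditional
expectations corresponding to $M_{j-1}$ and $M_j$ are, up to a common
positive factor, $\sum_kb_k(y)$ and $\sum_kb_k(u)$, where
\[
b_k(z)=\Expec_g\frac{V_{jk}(z)}{1-\theta_k+\theta_k\xi_{jk}}
\]
and the expectation is over $X_j$ only. Both the numerator and the
denominator lie between $1$ and $\xi_{jk}$, so
$e^{-1/8}\le b_k(z)\le e^{1/8}$.

Let $J$ be the set of jumps $k$ that separate $u$ from $y$. For
$k\notin J$ we have $b_k(y)=b_k(u)$. Let $k\in J$. The complement of
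$A_{jk}$ is convex and contains $g$, so it cannot contain $y$ without
containing $u$. Thus $V_{jk}(u)=1$ and $V_{jk}(y)=\xi_{jk}$. The function
$\xi\mapsto1/(1-\theta_k+\theta_k\xi)$ is nonincreasing, so by
Chebyshev's association inequality it is nonpositively correlated with
$\xi$. Together with (\ref{eq:xi}) this gives
\[
b_k(y)\le\Expec_g\xi_{jk}\cdot b_k(u)\le(1-h_{jk}/64)\,b_k(u).
\]
Summing over $k$, we obtain
\[
\frac{\sum_kb_k(y)}{\sum_kb_k(u)}
\le1-\frac{e^{-1/4}}{64m}\sum_{k\in J}h_{jk}.
\]
The triangle inequality for $\sqrt h$ gives
$h_j(u,y)\le m\sum_{k\in J}h_{jk}$. Since $64e^{1/4}<100$, inequality
(\ref{eq:step}) follows.
\end{proof}

\begin{remark}
The true distribution enters this proof only through independence and
(\ref{eq:xi}). Suppose that binary items report on which side of given
hyperplanes the point $g$ lies, with unknown error probabilities at most
$\eta<1/2$. Then (\ref{eq:moment}) and (\ref{eq:tail}) remain valid, with
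$\hat g$, $H_n^+$ and $\omega_n$ computed as if all error probabilities
were equal to $\eta$.
\end{remark}

\begin{lemma}
\label{lm:modulus}
For all $g',g''\in Q$,
$\|g'-g''\|\le\big(2mH_n^+(g',g'')+1\big)\,\omega_n$.
\end{lemma}

\begin{proof}
Put $D=H_n^+(g',g'')$, and cut $[g',g'']$ into $N=\lfloor2mD\rfloor+1$
equal pieces. Item $j$ distinguishes the endpoints of at most $m$ pieces.
By lemma \ref{lm:score}(a) it contributes at most $h_j(g',g'')$ to each
of them. So the values of $H_n^+$ on the pieces add up to at most $mD$,
and one of them is at most $mD/N<1/2$. That piece has length
$\|g'-g''\|/N\le\omega_n$.
\end{proof}

\section{Discussion}
\label{sec:Discussion}

\subsection{``All'' rather than ``almost all''}

Let the conditions of theorem \ref{th:main} hold for $\psi(g)=g$. The
tail sets $A_g=\varphi^{-1}(g)$ are disjoint, satisfy $\msP_g(A_g)=1$ for
every $g$, and do not depend on a mixing distribution. Moreover,
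\[
\{g\in Q\mid\msP_g(\varphi^{-1}(B))=1\}=B
\]
for every Borel $B\subseteq Q$. So the homomorphism
$A\mapsto\{g\mid\msP_g(A)=1\}$ maps $\mcX$ exactly onto the Borel
$\sigma$-algebra of $Q$, with no null sets discarded. This answers the
first question of \citet{KYA}, for all continuous monotone models.

As for constructiveness, the sets $A_g$ are produced by $d+1$ rounds of
countably many tests, each of which asks whether an explicit series
diverges to $+\infty$. The estimators in condition (\ref{c:strong}), by
contrast, come from a separation argument and are not explicit.

\subsection{The role of monotonicity}
\label{subsec:Monotonicity}

Without monotonicity the theorem fails, even for analytic items on an
interval. Let $Q=[0,1]$, $A(g)=(2+\cos\pi g)/8$, $M_{2k-1}=10^k$ and
$M_{2k}=2\cdot10^k$. Take binary items with
\[
\msP_g(X_j=1)=\tfrac12+A(g)\cos(\pi M_jg).
\]
The deviations from $\frac12$ of items $2k-1$ and $2k$ form a point
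$(y,z)$ of the compact arc $z=2y^2/A-A$, $|y|\le A$, where $A=A(g)$.
Different values of $g$ give different values of $A$, and hence disjoint
arcs. So each pair of items contributes at least a fixed positive amount
to $H^+(g',g'')$, and the family is pairwise orthogonal.

Let $J$ be a finite set of indices whose largest element is $2k-1$ or
$2k$. The product $\prod_{j\in J}\cos(\pi M_jg)$ is a linear combination
of functions $\cos(\pi Mg)$ with integer
\[
M\ge10^k-3\sum_{1\le i<k}10^i>2k+1 .
\]
The functions $A^{|J|}$ and $A^{|J|}(1+\cos\pi g)$ are cosine polynomials
of degree at most $2k+1$. Hence
$\prod_{j\in J}(\msP_g(X_j=1)-\frac12)$ has integral zero against both
$dg$ and $(1+\cos\pi g)\,dg$. Both mixing distributions therefore produce
independent tosses of a fair coin. Neither $g$ nor $\mu$ can be
recovered.

The argument of \citet{KYA} passes to weak limits in identities between
measures restricted to $\mcX$. Weak convergence does not control tail
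events, and the example shows that continuity alone cannot justify this
step. We have not used it, so theorem \ref{th:main} gives an independent
proof of their consistency criterion.

\subsection{The role of convexity}
\label{subsec:Convexity}

The tree model of \citet{ACHZ}, also studied by \citet{LPP}, can be
realized by monotone items. Let $Q$ be the unit disk. Construct a Cantor
set $C$ on its boundary from nested closed arcs, each shorter than a
semicircle, with $2^k$ disjoint arcs at level $k\ge1$. For each arc $I$,
a line strictly separates $C\cap I$ from the rest of $C$ and from the
center. So there is a monotone binary item with success probability $3/4$
on $C\cap I$, and $1/2$ on $C\setminus I$ and at the center. It may be
taken continuous, or with one jump. List these items by level. Distinct
points of $C$ then have $H^+=\infty$.

Let $\mu_1,\mu_2$ be the uniform measures on the parts of $C$ in the two
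arcs of the first level. If $g',g''\in C$ have $k$ arcs in common, the
product of their likelihood ratios with respect to $\msP_0$ on $\mcF^n$
has $\msP_0$-expectation at most $(5/4)^k$. Since $5/4<2$, the likelihood
ratios of the mixture $\int\msP_g\,\mu_i(dg)$ are bounded in
$L^2(\msP_0)$. Their limit is positive on a tail event of positive
probability, hence almost surely. Both mixtures are therefore equivalent
to $\msP_0$, and no consistent test separates them.

Thus the pairwise condition must be imposed on a convex set, even if the
latent vector is known to lie in $C$. Furthermore, $H_n^+(g',g'')$ tends
to infinity uniformly over $g',g''$ in different halves of $C$. An
estimator $T_n$ with values in $Q$ and with $H_n^+(T_n,g)$ bounded in
probability for each $g$ would therefore give a consistent test, so no
such estimator exists. This is why (\ref{eq:moment}) compares $\hat g$
with the midpoint of $g$ and $\hat g$, and not with $g$ itself.

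\subsection{Maximum likelihood}

The estimator in theorem \ref{th:main} cannot in general be the maximum
likelihood estimator. The example below exploits large values of the
logistic likelihood ratio, whose worst-case order was found by
\citet{CPZ}.

Let $Q$ be the closed ball of radius $2$ in $\mbR^3$, and write
$g=(y,r)$ with $y\in\mbR^2$. Take distinct unit vectors
$u_1,\dots,u_N\in\mbR^2$, and $R$ so large that
$R(1-u_i\cdot u_k)\ge\ln N$ for $i\ne k$. Form a group of $2N$ binary
items with logits
\[
\eta_i=R(u_i\cdot y-r)-(1-r)\ln N,\qquad
\eta_i'=3R(u_i\cdot y-r)-\ln N .
\]
Under $\msP_0$, with probability $(1+1/N)^{-2N}\ge e^{-2}$, the group has
exactly one success and it occurs at an item with logit $\eta_i$. In that
case the likelihood of the group at $(u_i,1)$ is at least $e^{-2}/2$,
because there $\eta_i=0$ and all other logits are at most $-\ln N$. At
every point with $r\le1/3$ it is at most
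\[
\min(e^{\eta_i},e^{-\eta_i'})\le e^{(3\eta_i-\eta_i')/4}
=N^{(3r-2)/4}\le N^{-1/4}.
\]

Use infinitely many groups, each preceded by three items with logits
$y_1$, $y_2$ and $r$. These items ensure condition (\ref{c:series}) for
$\psi(g)=g$. The likelihood of all items before a given group is at most
$1$ everywhere, and at least some $c>0$ on $Q$ whatever the outcomes.
Choose $N$ for this group so that $N^{-1/4}<ce^{-2}/2$. At the end of
each group, with $\msP_0$-probability at least $e^{-2}$, every maximizer
of the likelihood then has $r>1/3$. So maximum likelihood is inconsistent
at the interior point $0$.

\subsection{Rates for general response functions}

We do not know whether (\ref{eq:minimax}) holds for all ordered items
with a factor that depends only on $d$. The proof of lemma \ref{lm:ray}
uses the fact that the jump consulted by an item lies on one side of the
true point and is separated from it by a gap in the response
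distributions. A continuous response function has no such gap. For such
items theorem \ref{th:main} settles consistency, but gives no rate.

\end{document}
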